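\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Pp}{\Pi_{\perp}}

\begin{document}
\begin{frontmatter}
\title{Limits of the Transient Performance of Nonlinear Swing Networks\\ with Few Price Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far any causal control law can lower the frequency variance of a power system while staying close to economic dispatch. The model is the nonlinear swing equation of $n$ heterogeneous machines, with possibly lossy lines, nondegenerate white-noise disturbances and quadratic costs. Inputs have finite mean square. They are not charged if the marginal costs agree within each of $r$ areas, and otherwise only their excess cost is counted. We prove that the variance is at least an explicit function of the excess cost, minus a term proportional to $r$. For given bounds on the local parameters, this term depends neither on $n$ nor on the topology. Thus each price signal can remove the variance of only a bounded number of machines, even with exact knowledge of the state. For weak noise this number is $O(Q\log Q)$, where $Q\geq2$ bounds the quality factor of the swing oscillations, and an example shows that order $Q$ occurs. For unloaded lossless networks whose parameters, other than the inertias, scale with the machine ratings, local droop control attains the explicit function. For these networks the optimal trade-off is therefore determined up to $O(r)$.
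\end{abstract}
\end{frontmatter}

\section{Introduction}
Fluctuations of load and generation keep the machines of a power system in permanent oscillation around the nominal frequency. Primary control damps the oscillations locally. Secondary control removes the power imbalance \cite{Kundur}, preferably at equal marginal costs. Equal marginal costs leave the controller one scalar signal, the price. There is one such signal in gather-broadcast control \cite{GB}, and one for each area in \emph{Multi-Level Power-Imbalance Allocation Control} (MLPIAC) \cite{MLPIAC}.

Xi, Lin and van Schuppen \cite{XLS} computed the $\mathcal H_2$ norms of the centralized and distributed versions of this law, GBPIAC and DPIAC. Their network is linearized and lossless, with common inertia $m$, common damping $d$ and equal prices. Under GBPIAC the frequency variance contains a term $(n-1)/(2md)$ which no gain affects. DPIAC can go below it, but only with unequal marginal costs and hence at a higher cost. They also remark that oscillations persist if some nodes have no controller.

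These findings do not tell whether a better control law would escape the trade-off. In the setting of \cite{XLS} the price acts on the common mode alone, so the other modes are uncontrollable. With unequal inertias or prices one signal can reach all the modes. A nonlinear law can in addition shift the operating point and so modulate the stiffness of the lines.

Performance studies of secondary control mostly concern a given law and a linearized network \cite{Poolla,Flamme,Weitenberg}. For linear systems, limits valid for classes of laws are known under locality constraints \cite{Bamieh}, for lossless and passive plants \cite{LP,Pates}, and for unstable plants with few actuators \cite{Summers}. For nonlinear stochastic networks, Chertkov \cite{Chertkov} certifies lower bounds by completing the actuation, and Chen, Georgiou and Pavon \cite{CGP} study optimal cooling of oscillators. Closest to our method are the second-law inequalities of feedback cooling \cite{KimQian,HS,SDNM,Cooling}. They bound the effect of a controller by the entropy it removes or by the information it receives. They do not settle our question, because neither the information nor the amplitude of a price signal is limited here. We must bound the entropy flow through such a signal by properties of the network alone. The intuition that one channel can cool only at a rate set by its bandwidth comes from stochastic cooling of particle beams \cite{vdM}. We know of no earlier bound of this type for nonlinear networks that is uniform in their size.

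The contributions are as follows. All concern the stochastic swing model (\ref{model}) and inputs of finite mean square.
\begin{enumerate}[(i)]
\item For identical machines and equal marginal costs in $r$ areas, the term $(n-1)/(2md)$ extends to all causal laws, with an explicit correction that does not depend on $n$ (Theorem \ref{thm:hom}).
\item For heterogeneous machines and lossy lines, the variance is bounded below by an explicit function of the excess cost, up to $O(r)$ (Theorem \ref{thm:main}). This is the main result.
\item For lossless networks with proportional parameters, that function is attained exactly if the network is unloaded, and in the limit of weak noise at a secure operating point (Theorem \ref{thm:droop}). For weak noise, the order of the correction in (ii) is optimal up to one logarithm (Theorem \ref{thm:chain}).
\end{enumerate}

Section \ref{sec:model} describes the model and Section \ref{sec:problem} states the problem. Section \ref{sec:analysis} contains the bounds and compares them with known control laws. Section \ref{sec:example} treats an example, and Section \ref{sec:conclusion} concludes.

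\section{The model and the control laws}\label{sec:model}
Consider $n$ machines with constant voltages in a Kron-reduced network,
\begin{subequations}\label{model}
\begin{align}
d\theta&=\omega\,dt,\\
M\,d\omega&=\big(P-D\omega-F(\theta)+u\big)dt+B\,dw,\qquad
F_i(\theta)=\sum_{j\neq i}K_{ij}\sin(\theta_i-\theta_j+\phi_{ij}).
\end{align}
\end{subequations}
The inertia $M$ and the damping $D$ are positive diagonal matrices, and $P\in\mathbb R^n$ is constant. The matrix $B\in\mathbb R^{n\times n}$ is invertible and $w$ is a standard Brownian motion. We have $K_{ij}=K_{ji}\geq0$ and $K_{ii}=0$. The angles $\phi_{ij}$ are arbitrary and account for line losses. The network is \emph{lossless} if they all vanish, and \emph{unloaded} if $P=0$. We do not assume that the system stays synchronized.

For a process $X$ and a horizon $T$, write $\av{X}=T^{-1}\int_0^T\E X(t)\,dt$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$.

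\begin{definition}
An \emph{admissible control} consists of a filtration $(\mathcal F_t)$ for which $w$ is a Brownian motion, a square-integrable $\mathcal F_0$-measurable initial state, and a progressively measurable input $u$ with $\limsup_{T\to\infty}\av{|u|^2}<\infty$.
\end{definition}
An admissible law may be nonlinear, time-varying or randomized, and it may use the whole past of the state. Since $F$ is bounded and $D>0$, the average $\av{|\omega|^2}$ stays bounded as $T\to\infty$, and $\E(|\theta(T)|^2+|\omega(T)|^2)=O(T^2)$.

The control cost is $\frac12u^\top\alpha u$, where $\alpha=\operatorname{diag}(\alpha_i)>0$. Let $\mathcal U\subset\mathbb R^n$ be a subspace of dimension $r$, with $1\leq r<n$. The principal case is a partition of the nodes into $r$ areas, with
\begin{equation}\label{areas}
\mathcal U=\{u:\ \alpha_iu_i=\alpha_ju_j\text{ whenever $i$ and $j$ are in the same area}\}.
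\end{equation}
Write $u=u^{\mathcal U}+u^{e}$, where $u^{\mathcal U}$ is the $\alpha$-orthogonal projection of $u$ on $\mathcal U$. In the case (\ref{areas}), $u^{\mathcal U}$ is the cheapest input with the same area totals as $u$, and $\frac12u^{e\top}\alpha u^e$ is the cost in excess of economic dispatch.

GBPIAC has $u^e=0$ for a single area, and MLPIAC has $u^e=0$ for its own areas. DPIAC has $u^e\neq0$ in general. A system with controllers at only $r$ nodes has $u^e=0$ if $\mathcal U$ is the corresponding coordinate subspace.

\section{Problem formulation}\label{sec:problem}
Fix a positive diagonal weight matrix $W$. We measure the frequency deviation and the excess cost by
\[
S=\limsup_{T\to\infty}\av{\omega^\top W\omega},\qquad
R=\limsup_{T\to\infty}\av{u^{e\top}\alpha u^e}.
\]
For a stable linear closed loop these are squared $\mathcal H_2$ norms. The component $u^{\mathcal U}$ is free of charge.

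\begin{problem}\label{prob}
Given $R_0\geq0$, determine $S_{\rm opt}(R_0)$, the infimum of $S$ over all admissible controls with $R\leq R_0$.
\end{problem}

The next assumption only names bounds on the parameters. Every system (\ref{model}) satisfies it after a scaling of $W$.

\begin{assumption}\label{ass}
The numbers $m,d,\sigma,\bar K>0$ and $\chi\geq1$ satisfy
\[
m\leq M_i\leq\chi m,\quad d\leq D_i\leq\chi d,\quad 1\leq W_i\leq\chi,\quad
\sigma^2I\preceq BB^\top\preceq\chi\sigma^2I,\quad \sum_jK_{ij}\leq\bar K
\]
for all $i$.
\end{assumption}
Define
\begin{equation}\label{scales}
V=\frac{\sigma^2}{2md},\qquad \Omega=\sqrt{\frac{2\bar K}{m}},\qquad Q=\frac{m\Omega}{d},\qquad \delta=\frac{\sqrt V}{\Omega}.
\end{equation}
Here $V$ is the frequency variance of one isolated machine, $\Omega$ bounds the swing frequencies, and $Q$ is the corresponding quality factor. The number $\delta$ is the scale of the angle fluctuations. None of them involves $n$.

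With $G=\tr(M^{-1}D)$, $\lambda_\alpha=\lambda_{\min}(B^\top\alpha B)$, and $\nu$ the sum of the singular values of $W^{1/2}M^{-1}B$, put
\begin{equation}\label{Psi}
\Psi(R)=\frac{\nu^2}{\big(\sqrt{R/\lambda_\alpha}+\sqrt{R/\lambda_\alpha+2G}\,\big)^2}.
\end{equation}
This decreasing function is the unique positive solution of
\begin{equation}\label{Psi2}
\Psi+\frac{\nu}{G}\sqrt{\Psi R/\lambda_\alpha}=\frac{\nu^2}{2G}.
\end{equation}
For the homogeneous parameters of \cite{XLS}, with $B=W=\alpha=I$, equation (\ref{Psi2}) reads $\Psi+\sqrt{\Psi R}/d=n/(2md)$.

\section{The transient performance analysis}\label{sec:analysis}
The noise raises the entropy of the state and the damping lowers it. The line flows leave it unchanged, because they depend on the angles only. A free input could remove entropy at any rate. We therefore discard the $r$ frequency components on which it acts, and add to the remaining state a random perturbation that hides the fine structure of those components. The perturbation is a device of the proof. It is not applied to the plant, and the controller does not see it.

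\subsection{An entropy inequality}
The first lemma is a version of de Bruijn's identity \cite{Stam}. We prove it because our drift need not be Markovian.

\begin{lemma}\label{lem:entropy}
Let $dX=a\,dt+\Sigma\,d\bar w$ be an It\^o process in a Euclidean space, with $\Sigma$ constant. Assume that $\E|X(0)|^2+\E\int_0^T|a|^2dt<\infty$ for all $T$, and that $\E|X(T)|^2=O(T^2)$. Let $Y$ be an independent, centred, nondegenerate Gaussian vector. Let $\varrho_t$ be the density of $X(t)+Y$, and $\bar s(t)=\nabla\log\varrho_t(X(t)+Y)$. Then
\begin{equation}\label{score}
\bar s=-\operatorname{Cov}(Y)^{-1}\E[Y\,|\,X+Y],\qquad
\E[\Phi(X+Y)^\top\bar s]=-\E[\operatorname{div}\Phi(X+Y)]
\end{equation}
for every $C^1$ vector field $\Phi$ with bounded derivative, and
\begin{equation}\label{entropy}
\limsup_{T\to\infty}\av{\tfrac12|\Sigma^\top\bar s|^2-a^\top\bar s}\leq0.
\end{equation}
\end{lemma}
\emph{Proof:} Let $\varphi$ be the density of $Y$, so that $\varrho_t(x)=\E\varphi(x-X(t))$. Differentiation gives the first identity in (\ref{score}), and hence a bound on $\E|\bar s|^2$ that is uniform in $t$. Integration by parts gives the second.

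By It\^o's formula,
\[
\partial_t\varrho=-\operatorname{div}j,\qquad j_t(x)=\E[a(t)\varphi(x-X(t))]-\tfrac12\Sigma\Sigma^\top\nabla\varrho_t(x).
\]
The Cauchy--Schwarz inequality gives $\int_0^T\!\!\int|j|^2/\varrho<\infty$. For a smooth cut-off function $\psi$,
\[
\frac{d}{dt}\int\psi\varrho\log\varrho=\int\psi\,j^\top\nabla\log\varrho+\int(1+\log\varrho)\,j^\top\nabla\psi .
\]
Since $\varrho$ is bounded, $\varrho(1+\log\varrho)^2$ is at most a constant times $\varrho^{1-\beta}$, for any $\beta\in(0,1)$. For small $\beta$, H\"older's inequality and the second moment bound $\int\varrho_t^{1-\beta}$ on $[0,T]$. So the time integral of the last term vanishes as $\psi\uparrow1$ and $\sup|\nabla\psi|\to0$.

It follows that the increment of the entropy $-\int\varrho\log\varrho$ over $[0,T]$ is $T$ times the average in (\ref{entropy}). The entropy is finite at time $0$. At time $T$ it is at most that of a Gaussian with the same covariance, which is $O(\log T)$. \hfill$\Box$

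\medskip
In the rest of this subsection and in the proofs of Theorems \ref{thm:hom} and \ref{thm:main}, time is measured in units of $1/\Omega$. Put
\[
q=W^{1/2}\theta/\delta,\qquad y=W^{1/2}\omega/\sqrt V,\qquad \mathcal B=W^{1/2}M^{-1}\mathcal U .
\]
Let the columns of $U\in\mathbb R^{n\times r}$ be an orthonormal basis of $\mathcal B$. Set $\Pi=UU^\top$, $\Pp=I-\Pi$, $v=\Pi y$ and $x=\Pp y$. The input $u^{\mathcal U}$ drops out of the equations for $(q,x)$,
\begin{equation}\label{reduced}
dq=(x+v)\,dt,\qquad dx=\Pp\big(f(q)-\Gamma x-\Gamma v+h\big)dt+\Pp N^{1/2}dw .
\end{equation}
Here $w$ is again a standard Brownian motion, and
\[
f(q)=\frac{W^{1/2}M^{-1}(P-F(\theta))}{\Omega\sqrt V},\quad
h=\frac{W^{1/2}M^{-1}u^e}{\Omega\sqrt V},\quad
\Gamma=\frac{M^{-1}D}{\Omega},\quad
N=\frac{W^{1/2}M^{-1}BB^\top M^{-1}W^{1/2}}{\Omega V}.
\]
Assumption \ref{ass} gives
\begin{equation}\label{GN}
\frac{1}{\chi Q}I\preceq\Gamma\preceq\frac{\chi}{Q}I,\qquad
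\frac{2}{\chi^2Q}I\preceq N\preceq\frac{2\chi^2}{Q}I .
\end{equation}
Moreover, $\limsup\av{|y|^2}=S/V$ and $\limsup\av{h^\top N^{-1}h}\leq\hat R$, where $\hat R=R/(\lambda_\alpha\Omega)$.

\begin{definition}\label{def:dither}
Enlarge the probability space by an $r$-dimensional Brownian motion $w'$, and possibly an initial value, independent of $\mathcal F_\infty$ and of each other. A \emph{dither} of amplitude $\eta>0$ consists of progressively measurable processes $\zeta\in\mathbb R^n$, $\xi\in\mathcal B^\perp$, $k\in\mathcal B$ and $g\in\mathbb R^n$. They have bounded second moments, have conditional mean zero given $\mathcal F_\infty$, and satisfy
\begin{equation}\label{dither}
d\zeta=(\xi+k)\,dt+\eta U\,dw',\qquad
d\xi=\Pp(g-\Gamma\xi-\Gamma k)\,dt-\eta\,\Pp\Gamma U\,dw' .
\end{equation}
\end{definition}

Given a dither and $\varepsilon>0$, let
\[
\tilde q=q+\zeta+\varepsilon Y_1,\qquad \tilde x=x+\xi+\varepsilon^2Y_2,
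\]
where $Y_1\in\mathbb R^n$ and $Y_2\in\mathcal B^\perp$ are standard Gaussian vectors independent of everything else. Let $(s_q,s)\in\mathbb R^n\times\mathcal B^\perp$ be the vector $\bar s$ of Lemma \ref{lem:entropy} for $(\tilde q,\tilde x)$. The symbol $o(1)$ denotes a term that vanishes when first $T\to\infty$ and then $\varepsilon\to0$, with the system, the control and the dither fixed.

\begin{lemma}\label{lem:master}
Let $\tilde f:\mathbb R^n\to\mathbb R^n$ be bounded and $C^1$ with bounded derivative, and put $e=f(q)+g-\tilde f(q+\zeta)$. Then $\limsup_T\av{|s|^2}$ stays bounded as $\varepsilon\to0$, and
\begin{equation}\label{A}
\tfrac12\av{s^\top Ns}\leq\tr(\Pp\Gamma)+\av{(h+e)^\top s}+\frac{\av{|v|^2}+\av{|k|^2}}{2\eta^2}+o(1).
\end{equation}
Let $\Theta=\Pp\Theta\Pp$ be a fixed symmetric matrix, and $z=\tilde x+\Theta s$. Then, for every fixed $a\in\mathbb R^n$,
\begin{align}
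\av{|z|^2}+\av{|v|^2}&=\av{|y|^2}+\av{|\xi|^2}-2\tr\Theta+\av{|\Theta s|^2}+o(1),\label{B}\\
\av{(a^\top x)^2}&\leq\av{(a^\top z)^2}+2a^\top\Theta a.\label{C}
\end{align}
\end{lemma}
\emph{Proof:} Apply Lemma \ref{lem:entropy} to $X=(q+\zeta,x+\xi)$. With $s_v=\Pi(s_q-\Gamma s)$, the diffusion term in (\ref{entropy}) is $\frac12s^\top Ns+\frac12\eta^2|s_v|^2$. By (\ref{reduced}) and (\ref{dither}), the drift is
\[
\begin{pmatrix}\tilde x\\ \Pp(\tilde f(\tilde q)-\Gamma\tilde x)\end{pmatrix}
+\begin{pmatrix}v+k\\-\Pp\Gamma(v+k)\end{pmatrix}
+\begin{pmatrix}-\varepsilon^2Y_2\\ \Pp(h+e+e_\varepsilon)\end{pmatrix},
\]
where $e_\varepsilon=\tilde f(q+\zeta)-\tilde f(\tilde q)+\varepsilon^2\Gamma Y_2$ has mean square $O(\varepsilon^2)$.

We take the product of each part with $(s_q,s)$. The first part is a vector field of $(\tilde q,\tilde x)$ with divergence $-\tr(\Pp\Gamma)$, so by (\ref{score}) its product has mean $\tr(\Pp\Gamma)$. The second gives
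\[
(v+k)^\top s_v\leq\tfrac12\eta^2|s_v|^2+|v+k|^2/(2\eta^2),
\]
and $\E[v^\top k]=0$. In the third, $\E[\varepsilon^2Y_2^\top s_q]=O(\varepsilon)$, because $\E|s_q|^2\leq n/\varepsilon^2$ by (\ref{score}). This proves (\ref{A}) with $e+e_\varepsilon$ in place of $e$. As $N\succ0$, that inequality bounds $\limsup_T\av{|s|^2}$ uniformly for small $\varepsilon$. Hence $\av{e_\varepsilon^\top s}=o(1)$, and (\ref{A}) follows.

By (\ref{score}), $\E[\tilde x s^\top]=-\Pp$. Together with $\E[x\xi^\top]=0$ this gives (\ref{B}). It also gives $\E(a^\top\tilde x)^2=\E[(a^\top\tilde x)(a^\top z)]+a^\top\Theta a$. Young's inequality and $\E(a^\top x)^2\leq\E(a^\top\tilde x)^2$ then yield (\ref{C}). \hfill$\Box$

\subsection{Identical machines with equal marginal costs}
The simplest dither already gives an explicit bound.

\begin{theorem}\label{thm:hom}
Let Assumption \ref{ass} hold with $\chi=1$. The topology, the losses, the loading $P$, the prices and the subspace $\mathcal U$ are arbitrary. Every admissible control with $R=0$ satisfies
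\[
S\geq\frac{\sigma^2}{2md}\Big(n-r-r\,\frac{Q^2(2+\delta^2)}{8}\Big).
\]
\end{theorem}
\emph{Proof:} Here $\Gamma=I/Q$ and $N=2I/Q$. Put $\beta=1+\delta^2/2$ and $\eta^2=Q/2$. Take $\xi=g=0$ and $k=-\frac12\beta Q\zeta$, where $\zeta\in\mathcal B$ is the stationary solution of $d\zeta=k\,dt+\eta U\,dw'$. This is a dither. The covariance of $\zeta$ is $\Pi/(2\beta)$, so $\av{|k|^2}=r\beta Q^2/8$.

Let $a_{ij}\leq\delta^2/\beta$ be the variance of $\delta(\zeta_i-\zeta_j)$. Define $\tilde f$ as $f$, but with $K_{ij}$ replaced by $K_{ij}\exp(a_{ij}/2)$. Averaging a sine over a centred Gaussian shift of variance $a_{ij}$ multiplies it by $\exp(-a_{ij}/2)$. Hence $\E[e\,|\,\mathcal F_\infty]=0$.

We have $\exp(a_{ij}/2)\leq\exp(1-1/\beta)\leq\beta$. The absolute row and column sums of $\nabla\tilde f$ are therefore at most $\beta$, and $\|\nabla\tilde f\|\leq\beta$. The Gaussian Poincar\'e inequality states that $\operatorname{Var}\psi(Y)\leq\E|\nabla\psi(Y)|^2$ for a standard Gaussian vector $Y$ \cite{BLM}. Applied to each component of $e$, it gives $\av{|e|^2}\leq r\beta^2/(2\beta)=r\beta/2$.

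Take $\Theta=\Pp$. Since $\E[e^\top\tilde x]=0$, we have $\av{e^\top s}=\av{e^\top z}$. Since $R=0$, we have $\av{h^\top s}=o(1)$. Multiplying (\ref{A}) by $Q$ and inserting it in (\ref{B}) gives
\[
\av{|y|^2}\geq n-r+\av{|z|^2}-Q\av{e^\top z}-\av{|k|^2}+o(1)
\geq n-r-\tfrac14Q^2\av{|e|^2}-\av{|k|^2}+o(1).
\]
The two subtracted averages add up to at most $r\beta Q^2/4$. \hfill$\Box$

\subsection{The trade-off for heterogeneous systems}
We now admit heterogeneous parameters and an excess cost, and we improve the dependence on $Q$ for weak noise. The condition $Q\geq2$ below can always be met by enlarging $\bar K$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold with $Q\geq2$. There is a constant $C_\chi$, depending only on $\chi$, such that every admissible control of (\ref{model}) satisfies
\begin{equation}\label{main}
S\geq\Psi(R)-C_\chi\,r\,V\,\Xi,\qquad
\Xi=Q\log Q\cdot\max\big\{1,(\delta^2Q^3\log^2Q)^{1/3}\big\}.
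\end{equation}
In particular, $\Xi=Q\log Q$ if the noise is weak in the sense that $\delta^2Q^3\log^2Q\leq1$.
\end{theorem}
\emph{Proof:} The letter $C$ denotes constants that depend only on $\chi$.

\smallskip
\emph{Step 1: reduction to the design of a dither.} Put
\[
\hat\nu=\tr N^{1/2},\qquad I_0=\big(\sqrt{\hat R}+\sqrt{\hat R+2\tr\Gamma}\,\big)^2,\qquad \vartheta=\hat\nu/I_0 .
\]
Then $\hat\nu^2/I_0=\Psi(R)/V$. By (\ref{GN}), $\vartheta\leq\hat\nu/(2\tr\Gamma)\leq C\sqrt Q$. Choose
\[
\eta=2\vartheta,\qquad\Theta=\vartheta\,\Pp N^{1/2}\Pp,\qquad\Lambda=\vartheta^2\Theta^{+},\qquad\tilde f=f,
\]
where $\Theta^+$ inverts $\Theta$ on $\mathcal B^\perp$ and vanishes on $\mathcal B$. From (\ref{GN}),
\begin{equation}\label{sizes}
\eta^2\leq CQ,\quad\|\Theta\|\leq C,\quad\|\Lambda\|\leq CQ,\quad\tr\Theta\geq\vartheta\hat\nu-Cr,\quad|\Theta s|^2\leq\vartheta^2s^\top Ns .
\end{equation}
Take any dither of amplitude $\eta$. Write $I_1=\av{s^\top Ns}$ and $A=|\av{e^\top s}|+(\av{|v|^2}+\av{|k|^2})/(2\eta^2)$. By (\ref{A}) and the Cauchy--Schwarz inequality, $\frac12I_1\leq\tr\Gamma+A+(\hat RI_1)^{1/2}+o(1)$. Hence
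\[
I_1\leq\big(\sqrt{\hat R}+\sqrt{\hat R+2\tr\Gamma+2A}\,\big)^2+o(1)\leq I_0+4A+o(1),
\]
because the derivative of the square with respect to $A$ is at most $4$. Insert this in (\ref{B}) and put $J=\av{|z|^2}+\av{|v|^2}$. Since $-2\vartheta\hat\nu+\vartheta^2I_0=-\Psi(R)/V$, we obtain
\begin{equation}\label{key}
\tfrac12J\leq\frac{S-\Psi(R)}{V}+Cr+\av{|\xi|^2}+\tfrac12\av{|k|^2}+4\vartheta^2|\av{e^\top s}|+o(1).
\end{equation}
To make $e$ small, the dither must nearly solve the equations linearized along the actual trajectory.

\smallskip
\emph{Step 2: scalar profiles.} Let $c=2\chi$, and let $c_0\in(0,1/(3c)]$ be fixed later. The constants $C$ do not depend on $c_0$. Put
\begin{equation}\label{pb}
p=1+\lceil\log Q\rceil,\qquad b=c_0\min\{1,(\delta^2Q^3p^2)^{-1/3}\},\qquad\tau=2pb .
\end{equation}
Let $\mathcal P_i(t)$ be the Legendre polynomial of degree $i$ evaluated at $1-2t/\tau$. On $[0,\tau]$ define
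\[
\varphi_0=\tfrac12(\mathcal P_{2p}+\mathcal P_{2p+1}),\qquad\varphi_l(t)=\int_0^t\varphi_{l-1},\quad l=1,\dots,p .
\]
The $\mathcal P_i$ are orthogonal, with $\mathcal P_i(0)=1$, $\mathcal P_i(\tau)=(-1)^i$ and $\|\mathcal P_i\|_{L^2}^2=\tau/(2i+1)$. The standard recurrence gives
\[
\int_0^t\mathcal P_i=\frac{\tau(\mathcal P_{i-1}-\mathcal P_{i+1})}{2(2i+1)}\quad(i\geq1),\qquad
\dot\varphi_0=-\frac1\tau\sum_{i=0}^{2p}(2i+1)\mathcal P_i .
\]
By induction, $\varphi_l$ is a combination of the $\mathcal P_i$ with $i\geq2p-l\geq p$, and the absolute values of its coefficients add up to at most $b^l$. Therefore $\varphi_0(0)=1$ and
\begin{equation}\label{profile}
\varphi_l(\tau)=0,\qquad\|\varphi_l\|_{L^2}\leq b^{l+1/2}\quad(0\leq l\leq p),\qquad
\|\dot\varphi_0\|_{L^2}^2=\frac{(2p+1)^2}{\tau}\leq\frac{Cp}{b}.
\end{equation}
Extend the profiles by zero for $t>\tau$.

\smallskip
\emph{Step 3: the dither.} For a Jacobian $H=\nabla f(q)$ define $n\times r$ matrices by
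\[
U_{-1}=0,\qquad U_0=U,\qquad U_l=\Pp(HU_{l-2}-\Gamma U_{l-1})\quad(l\geq1),
\]
and put
\begin{gather*}
Z(t;H)=\sum_{l=0}^pU_l\varphi_l(t),\qquad X(t;H)=\sum_{l=1}^pU_l\varphi_{l-1}(t),\\
E(t;H)=(\Gamma U_p-HU_{p-1})\varphi_{p-1}(t)-HU_p\varphi_p(t).
\end{gather*}
Such series in the derivatives of one profile are familiar from flatness-based motion planning \cite{LMR}. Differentiating term by term gives
\begin{equation}\label{kernel}
\dot Z=X+U\dot\varphi_0,\qquad\dot X=\Pp(HZ+E-\Gamma\dot Z),\qquad Z(0)=U,\qquad X(0)=-\Pp\Gamma U .
\end{equation}
By (\ref{profile}), $Z$ and $X$ are continuous at $t=\tau$.

Let $H_t=\nabla f(q(t))$. For a kernel $\Phi$ write
\[
[\Phi](t)=\eta\int_0^t\Phi(t-t';H_{t'})\,dw'(t'),
\]
and define $\zeta=[Z]$, $\xi=[X]$, $k=[U\dot\varphi_0]$ and $g=[HZ+E]$. The stochastic Fubini theorem and (\ref{kernel}) give (\ref{dither}). Conditionally on $\mathcal F_\infty$, all four are Wiener integrals of bounded kernels over an interval of length at most $\tau$. So they are conditionally centred Gaussian vectors with bounded second moments, and they form a dither.

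\smallskip
\emph{Step 4: the size of the dither.} Put $\hat K_{ij}=K_{ij}/\bar K$. This matrix is symmetric and its row sums are at most $1$. Every Jacobian $H$ is dominated entrywise, in absolute value, by the fixed matrix $\bar H=\frac12\sqrt\chi\,(\operatorname{diag}(\hat K\mathbf 1)+\hat K)$. The operator norms of $\bar H$ and $\Gamma$ add up to at most $c$, both on $\ell^2$ and on $\ell^\infty$. By induction,
\[
\|U_l\|\leq\|HU_{l-2}-\Gamma U_{l-1}\|\leq c^l .
\]
The Frobenius norm of an $n\times r$ matrix is at most $\sqrt r$ times its operator norm. Also $cb\leq1/3$ and $3^{-(p-1)}\leq1/Q$. So (\ref{sizes}) and (\ref{profile}) give
\begin{equation}\label{easy}
\av{|\xi|^2}\leq CrQ,\qquad\av{|k|^2}\leq CrQp/b,\qquad Q^2\av{|[E]|^2}\leq CrQ .
\end{equation}

We also need bounds at each node that do not depend on the trajectory. Let $\rho_0\in\mathbb R^n$ be the vector of the row norms of $U$, so that $|\rho_0|^2=r$ and $|\rho_0|_\infty\leq1$. Define the deterministic vectors
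\[
\rho_{-1}=0,\qquad\rho_l=\bar H\rho_{l-2}+\Gamma\rho_{l-1}+c^l\rho_0 .
\]
Using $\Pp=I-UU^\top$, induction shows that row $i$ of $U_l$ has norm at most $(\rho_l)_i$ for every $H$. It also shows that $|\rho_l|\leq(l+1)c^l\sqrt r$ and $|\rho_l|_\infty\leq(l+1)c^l$.

Put $\ell=\sum_{l=0}^pb^l\rho_l$. Row $i$ of $Z(t;H)$ has norm at most $\sum_l(\rho_l)_i|\varphi_l(t)|$, and this function of $t$ has $L^2$ norm at most $\sqrt b\,\ell_i$. Moreover $|\ell|^2\leq Cr$ and $|\ell|_\infty\leq C$. With $\mu_i=\sum_j\hat K_{ij}(\ell_i^2+\ell_j^2)$ we obtain
\begin{equation}\label{local}
\E[\zeta_i^2\,|\,\mathcal F_\infty]\leq CQb\,\ell_i^2,\qquad\sum_i\mu_i\leq Cr,\qquad\max_i\mu_i\leq C .
\end{equation}
Since $y=x+v$, inequality (\ref{C}) for the coordinate vectors gives
\begin{equation}\label{weighted}
\sum_i\mu_i\av{y_i^2}\leq C(r+J).
\end{equation}
It is this estimate that keeps $n$ out of the nonlinear terms.

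\smallskip
\emph{Step 5: the nonlinear terms.} Decompose $e=e^{(1)}+e^{(2)}+[E]$, where
\[
e^{(1)}=[HZ]-H_t\zeta,\qquad e^{(2)}=f(q)+H_t\zeta-f(q+\zeta).
\]
Conditionally on $\mathcal F_\infty$, $e^{(1)}(t)$ is the Wiener integral of $\eta(H_{t'}-H_t)Z(t-t';H_{t'})$. Let $\Delta_i(t)=\int_{\max(0,t-\tau)}^t|y_i|$, so that $\av{\Delta_i^2}\leq\tau^2\av{y_i^2}$. Between the times $t'$ and $t$, the angle across line $(i,j)$ changes by at most $\delta(\Delta_i+\Delta_j)$. Hence row $i$ of $(H_{t'}-H_t)Z$ has norm at most
\[
C\delta\sum_j\hat K_{ij}(\Delta_i+\Delta_j)(|Z_i|+|Z_j|),
\]
where $Z_i$ is row $i$ of $Z$. We square this, apply the Cauchy--Schwarz inequality in $j$, integrate over $t'$ and sum over $i$. By the symmetry of $\hat K$,
\[
\E[|e^{(1)}|^2\,|\,\mathcal F_\infty]\leq CQ\delta^2b\sum_i\mu_i\Delta_i^2 .
\]
With (\ref{pb}) and (\ref{weighted}) this yields
\begin{equation}\label{e1}
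Q^2\av{|e^{(1)}|^2}\leq C\delta^2Q^3p^2b^3(r+J)\leq Cc_0^3(r+J).
\end{equation}

Taylor's formula gives $|e^{(2)}_i|\leq C\delta\sum_j\hat K_{ij}(\zeta_i^2+\zeta_j^2)$. As $\zeta$ is conditionally Gaussian, (\ref{local}) yields
\begin{equation}\label{e2}
\E[|e_i^{(2)}|^2\,|\,\mathcal F_\infty]^{1/2}\leq C\delta Qb\,\mu_i,\qquad
Q^2\av{|e^{(2)}|^2}\leq Cr\delta^2Q^4b^2\leq CrQ/b .
\end{equation}

\smallskip
\emph{Step 6: conclusion.} We have $\vartheta^2s=\Lambda(z-\xi-x-\varepsilon^2Y_2)$. The vector $Y_2$ is independent of $e$. The terms $e^{(1)}$ and $[E]$ are conditionally centred, so they are uncorrelated with $x$. Young's inequality and (\ref{sizes}) give
\begin{equation}\label{es}
4\vartheta^2|\av{e^\top s}|\leq\tfrac1{16}J+\av{|\xi|^2}+CQ^2\av{|e|^2}+4|\av{e^{(2)\top}\Lambda x}| .
\end{equation}
Apply (\ref{C}) with $a$ equal to column $i$ of $\Lambda$. This gives $\av{(\Lambda x)_i^2}^{1/2}\leq\av{(\Lambda z)_i^2}^{1/2}+CQ$. By (\ref{local}) and (\ref{e2}),
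\begin{equation}\label{mean}
4|\av{e^{(2)\top}\Lambda x}|\leq C\delta Qb\sum_i\mu_i\av{(\Lambda x)_i^2}^{1/2}
\leq C\delta Q^2b\big(\sqrt{rJ}+r\big)\leq\tfrac1{16}J+CrQ/b .
\end{equation}
The last step uses $\delta^2Q^4b^2\leq Q/b$ and $Q/b\geq1$. Inserting (\ref{easy}) and (\ref{e1})--(\ref{mean}) in (\ref{key}), we arrive at
\[
\big(\tfrac38-Cc_0^3\big)J\leq\frac{S-\Psi(R)}{V}+\frac{CrQp}{b}+o(1).
\]
Choose $c_0$, depending only on $\chi$, so that the bracket on the left is nonnegative. Let $T\to\infty$ and then $\varepsilon\to0$. By (\ref{pb}) and $Q\geq2$, we have $Qp/b\leq C\,\Xi/c_0$, which proves (\ref{main}). \hfill$\Box$

\begin{remark}
Let $W=I$ and $B=\operatorname{diag}(\sigma_i)$ with $\sigma_i>0$. Suppose that the marginal costs agree within $r$ areas, or that only $r$ nodes have a controller. Then (\ref{main}) reads
\[
S\geq\frac{\big(\sum_i\sigma_i/M_i\big)^2}{2\sum_iD_i/M_i}-C_\chi rV\Xi .
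\]
The first term grows linearly with $n$ and does not involve the network. Each signal lowers the bound by the variance of at most $C_\chi\Xi$ machines.
\end{remark}

\begin{remark}
Suppose that a law achieves $S\leq(1-2\beta)\Psi(0)$ with $0<\beta<1/2$. By (\ref{Psi2}) and (\ref{main}),
\[
r\geq\frac{\beta\,\Psi(0)}{C_\chi V\Xi}\qquad\text{or}\qquad R\geq\frac{\beta^2}{2(1-\beta)}\,\lambda_\alpha G .
\]
For fixed local parameters, both right-hand sides are of order $n$. Such a law needs either a number of areas or an excess cost proportional to the size of the system.
\end{remark}

\subsection{Comparison with droop control and GBPIAC}
We next show that $\Psi$ cannot be replaced by a larger function. In the following theorem the weights, the disturbance variances and the inverse prices are proportional to the damping, as happens when all four scale with the machine ratings. The inertias and the topology are arbitrary.

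\begin{theorem}\label{thm:droop}
Let Assumption \ref{ass} hold with $Q\geq2$. Let the network be lossless, with $W=D/d$, $B=\sigma W^{1/2}$ and $\alpha=W^{-1}$, and let $R_0\geq0$.
\begin{enumerate}[(a)]
\item If $P=0$, then for every noise level
\[
\Psi(R_0)-C_\chi rV\Xi\leq S_{\rm opt}(R_0)\leq\Psi(R_0).
\]
The upper bound is attained by a droop law $u=-\kappa D\omega$.
\item Let the network be connected, and let $K_{\min}$ be the smallest nonzero $K_{ij}$. Suppose that $P+u^*=F(\theta^*)$ for some $u^*\in\mathcal U$, with $\cos(\theta_i^*-\theta_j^*)\geq c_*>0$ on all lines. Then an admissible control has
\[
S=\Psi(R_0),\qquad\sqrt R\leq\sqrt{R_0}+\frac{\sigma^2}{d\,c_*}\sqrt{\frac{n\bar K}{K_{\min}}} .
\]
\end{enumerate}
\end{theorem}
\emph{Proof:} Here $\nu=\sigma G/d$ and $\lambda_\alpha=\sigma^2$. Choose $\kappa\geq0$ such that $R_0=\kappa^2\sigma^2G/(2(1+\kappa))$, and put $\beta=\sigma^2/(2d(1+\kappa))$. Then $BB^\top=2\beta(1+\kappa)D$, and (\ref{Psi2}) gives $\Psi(R_0)=\beta G/d$.

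(a) With $u=-\kappa D\omega$, system (\ref{model}) is a Langevin equation. With the angles taken modulo $2\pi$, it has the invariant Gibbs density proportional to
\[
\exp\Big(-\frac1\beta\Big[\tfrac12\omega^\top M\omega-\sum_{i<j}K_{ij}\cos(\theta_i-\theta_j)\Big]\Big).
\]
Start from this distribution. Then $\E\omega_i^2=\beta/M_i$, so $S=\beta G/d$ and $R\leq\E[u^\top\alpha u]=R_0$. The lower bound is Theorem \ref{thm:main}.

(b) Let $L=\nabla F(\theta^*)$, the Laplacian with weights $K_{ij}\cos(\theta_i^*-\theta_j^*)$. Take
\[
u=u^*-\kappa D\omega+u',\qquad u'=F(\theta)-F(\theta^*)-L(\theta-\theta^*).
\]
The closed loop is linear. Start the frequencies and the angle differences from their Gaussian Gibbs distribution, so that again $S=\beta G/d$.

Let $a_{ij}$ be the variance of $\theta_i-\theta_j$. It equals $\beta$ times an effective resistance, so $a_{ij}\leq\beta/(c_*K_{\min})$ on every line. From $\E[(\theta-\theta^*)^\top L(\theta-\theta^*)]=(n-1)\beta$ we get $\sum_{i<j}K_{ij}a_{ij}\leq n\beta/c_*$. Taylor's formula and the Gaussian fourth moment now give
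\[
\E|u'|^2\leq\tfrac32\bar K\sum_{i<j}K_{ij}a_{ij}^2\leq\frac{3n\beta^2\bar K}{2c_*^2K_{\min}}.
\]
Since $u^*\in\mathcal U$, $\alpha\preceq I$ and $\beta\leq\sigma^2/(2d)$, the triangle inequality proves the claim. \hfill$\Box$

\medskip
For fixed $\kappa$ and fixed local parameters, part (a) solves Problem \ref{prob} with a relative error $O(r/n)$. In part (b), $\sqrt{R_0}$ is of order $\sigma\sqrt n$ for fixed $\kappa>0$, while the additional term is of order $\sigma^2\sqrt n$. It is thus negligible as $\sigma\to0$, uniformly in $n$, if $c_*$ and $K_{\min}$ are bounded away from zero.

\begin{remark}
Consider GBPIAC with $k_2=4k_1$ on an unloaded lossless network with $\chi=1$ and $B=\alpha=I$. The line flows add up to zero, so the common mode obeys the linear equations of \cite{XLS}. The remaining modes form a Langevin system. In its Gibbs distribution the formula of \cite{XLS},
\[
S=\frac{n-1}{2md}+\frac{d+5mk_1}{2m(2k_1m+d)^2},
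\]
is therefore exact for the nonlinear model. By Theorem \ref{thm:hom}, no admissible law with equal marginal costs improves on it by more than an amount independent of $n$.
\end{remark}

\section{An example}\label{sec:example}
One might expect each price signal to remove the variance of just one machine, as in \cite{XLS}. With unequal prices it can do much more. The example is a chain of machines in which one cheap unit per area absorbs the incoming waves. The calculation is of the kind used for heat conduction in harmonic chains \cite{RG}.

\begin{theorem}\label{thm:chain}
There is a number $Q_0$ with the following property. For all $Q\geq Q_0$, $r\geq1$ and $\delta_0>0$, there exist an unloaded lossless path network with $\chi=1$, quality factor $Q$ and $\delta\leq\delta_0$, a partition into $r$ areas, prices, and an admissible control such that
\[
S\leq\Psi(R)-\tfrac18\,rVQ .
\]
Hence, for weak noise, the factor $\Xi$ in (\ref{main}) is optimal up to $\log Q$.
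\end{theorem}
\emph{Proof:} Let $m=1$, $\bar K=2$, $d=2/Q$ and $B=\sigma I$. First consider a linearized path of $n'$ nodes with unit line weights and Laplacian $L$. Apply $u_1=-\omega_1$ at an end node and no input elsewhere. In the stationary state, the energy balance gives
\begin{equation}\label{balance}
\E|\omega|^2=n'V-\tfrac12Q\,\E\omega_1^2 .
\end{equation}
Let $\mathcal G=\mathrm i\varpi(L+(\mathrm id\varpi-\varpi^2)I)^{-1}$ be the open-loop frequency response, and $g=\mathcal G_{11}$. Closing the loop divides the first row of $\mathcal G$ by $1+g$. Since $\mathcal G+\mathcal G^*=2d\,\mathcal G\mathcal G^*$,
\[
\frac{\E\omega_1^2}{V}=\frac1\pi\int_{-\infty}^\infty\frac{\operatorname{Re}g}{|1+g|^2}\,d\varpi,\qquad\operatorname{Re}g\geq0 .
\]
Fix $\varpi\neq0$. As $n'\to\infty$, the resolvent converges strongly to that of the half-line. So $g\to\mathrm i\varpi/(\lambda^{-1}-1)$, where $\lambda+\lambda^{-1}=2-\varpi^2+\mathrm id\varpi$ and $|\lambda|<1$. Put $\varpi=2\sin a$ with $0<|a|<\pi/2$, and let $d\to0$. The condition $\operatorname{Re}g\geq0$ selects the limit $g=\exp(-\mathrm ia)$. By Fatou's lemma,
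\[
\liminf_{d\to0}\liminf_{n'\to\infty}\frac{\E\omega_1^2}{V}\geq\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\cos^2a}{1+\cos a}\,da=\frac{4-\pi}{\pi}>0.27 .
\]
For every large $Q$ we can therefore fix $n'$, independently of $\sigma$, so that (\ref{balance}) is at most $(n'-0.135Q)V$.

Take $r$ copies of this path as the areas, and join them into one path by lines of weight $\sigma^2\leq1$. Let $\alpha_i=1$ at the first node of each area and $\alpha_i=\bar\alpha\geq1$ elsewhere, so that $\lambda_\alpha=\sigma^2$. Apply the input $-\omega_i$ at each first node. To this add $F(\theta)-L_0\theta$, where $L_0$ is the Laplacian of the $r$ disjoint paths. The nonlinear closed loop then coincides with $r$ copies of the linear one. Starting these in their stationary states gives $S\leq(n-0.135\,rQ)V$.

The inputs at the first nodes have mean square $\alpha$-distance $O(\sigma^2/\bar\alpha)$ from $\mathcal U$. The added term has mean square $\alpha$-norm $O(\bar\alpha\sigma^4)$. With $\bar\alpha=1/\sigma$ we get $R/\sigma^2\to0$ as $\sigma\to0$. Hence $\Psi(R)/V\to n$ and $\delta\to0$, and the claim holds for small $\sigma$. \hfill$\Box$

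\section{Conclusion}\label{sec:conclusion}
In the stochastic swing model, the conflict between frequency variance and economic dispatch found in \cite{XLS} is not a feature of one control law, of linearization or of homogeneous parameters. It holds for all admissible controls, and each free signal relaxes it by an amount that does not grow with the network. For large unloaded lossless networks with proportional parameters and few areas, local droop control is nearly optimal among all causal laws.

The bound (\ref{main}) is informative only when $n$ is large compared with $r\,\Xi$, and we have not computed $C_\chi$. We do not know whether the factor $\log Q$ can be removed, or what the best order in $Q$ is for strong noise. For lossy networks or non-proportional parameters, only the lower bound is proved. Nodes without inertia, voltage dynamics and non-quadratic costs are not covered.

\end{document}
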